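# Smooth pseudoconvex problems on compact sets are convex with one additional variable

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that a function with locally Lipschitz gradient on an open convex set is pseudoconvex if and only if, on every compact convex subset, it equals $\inf_{0<\mu\le 1}P(x,\mu)/\mu$ for a convex function $P$. Minimizing it there is therefore exactly a convex problem with one additional variable, with an objective that does not depend on the constraints. Equivalently, the gradient is a positive multiple of a monotone map on each such subset. The representation yields a signed metric for which the decomposed Newton method converges superlinearly from every upper bound, on any compact convex feasible set without critical points. The result fails for Hölder continuous gradients. It also fails for a $2\times2$ generalized eigenvalue function, even if any finite number of homogenized copies of the variable is allowed.

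**Keywords** Quasiconvex optimization · Pseudoconvexity · Hidden convexity · Fractional programming · Generalized cone problems

## 1 Introduction

The sublevel sets $S_f(t)=\{x\in C\mid f(x)\le t\}$ of a quasiconvex function $f:C\to\mathbb R$ are convex, so $f$ can be minimized by solving one convex problem for each trial level $t$. The levels are usually chosen by bisection [1]. Cunis [2] instead applies Newton's method to the optimal value of the convex problem. His method needs a *signed metric*, a function $\psi(t,x)$ with the sign of $f(x)-t$. He constructs one that is convex in $x$ for generalized cone problems, proves local superlinear convergence under regularity assumptions, and asks whether every quasiconvex function has a convex signed metric.

Behind this question lies an older one: is a search over levels needed at all? De Finetti [3] and Fenchel [4] asked when an increasing rescaling $h\circ f$ is convex. Smoothness is not enough, since even $x_1/x_2$ has no such rescaling [5]. That function does become linear under the Charnes–Cooper substitution [6], which adds one variable, but the substitution appears to rely on $f$ being a ratio.

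This paper shows that no such structure is needed. On a compact convex set, every pseudoconvex function with locally Lipschitz gradient can be written as

$$f(x)=\inf_{\mu>0}\frac{P(x,\mu)}{\mu}\qquad\text{with } P \text{ jointly convex.}\tag{1}$$

We make no assumption on the curvature of the level sets or on the minimizers, and we do not rescale $f$. It follows that minimizing $f$ is a single convex problem, that $\nabla f$ is a positive multiple of a monotone map, and that $f$ has a signed metric which is convex in $x$ and concave in $t$. We also answer the question of [2] for continuous functions on open convex sets, and prove that generalized eigenvalue functions need not have a reformulation of this kind.

Section 2 states the problem and reviews earlier work, and Sect. 3 collects standard facts. Section 4 contains the representation and its consequences. Section 5 gives explicit formulas, and Sect. 6 presents the two counterexamples.

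## 2 Problem statement

Let $C\subset\mathbb R^n$ be nonempty, open and convex, and let $f:C\to\mathbb R$ be continuous and quasiconvex. We consider

$$t_\star=\inf_{x\in X}f(x)\tag{2}$$

where $X$ ranges over the nonempty convex subsets of a convex set $D\subset C$.

**Definition 1** A real-valued function $\psi(t,x)$ is a *signed metric* for $f$ if it has the same sign (negative, zero or positive) as $f(x)-t$. It is *convex* if it is convex in $x$, and *convex–concave* if it is also concave in $t$.

By continuity of $f$, this agrees with the signed metric for $\operatorname{graph}S_f$ in [2].

### 2.1 Exact convex reformulations

For one fixed $X$, problem (2) trivially has the same value as some convex problem. A meaningful reformulation must use the same objective for all feasible sets. Write $\hat x=(x,1)$ and $\hat X=\{\lambda\hat x\mid x\in X,\ \lambda\ge0\}$.

**Definition 2** An *exact convex reformulation of $f$ on $D$ with $k$ copies* consists of a convex function $R:\hat D^k\to\mathbb R\cup\{+\infty\}$ and a strictly increasing function $h:\mathbb R\to\mathbb R$ such that

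$$\inf_{z\in\hat X^k}R(z)=h\Big(\min_{x\in X}f(x)\Big)\tag{3}$$

for every nonempty compact convex set $X\subset D$.

Auxiliary variables that are not constrained by $X$ are covered, because they can be minimized out of $R$. With $k=1$, the reformulation has one variable more than (2).

### 2.2 Related work

*Convexification* Conditions for convexity of $h\circ f$ are given in [4, 7]. On compact sets, an exponential rescaling suffices if $f$ is smooth, has no critical points, and has level sets of strictly positive curvature; see [8]. We borrow the exponential weight from this theory, but apply it to the distances from the sublevel sets. We then take a supremum over levels, in the spirit of Afriat's construction of utility functions [9].

*Fractional programs* The reduction of a convex–linear ratio to a convex problem is due to Charnes and Cooper [6] and Schaible [10]. Newton's method for such ratios is Dinkelbach's algorithm [11], whose superlinear convergence is classical [12]. Optimal rates for the underlying concave equation were recently determined in [13]. These works assume a fractional or concave structure, whereas we prove that one exists.

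*Generalized monotonicity* Pseudoconvexity is equivalent to pseudomonotonicity of the gradient [14]. If a map on $\mathbb R^n$ and its negative are both pseudomonotone, then it is a positive multiple of a skew affine map [15]. This is the closest result we know to Theorem 5(d). Weighted gradient inequalities such as (10) below have been used as a hypothesis, under the name strong pseudoconvexity [16].

*Generalized cone problems* These minimize $t$ subject to $tb(x)-a(x)\in\mathcal K$ and $b(x)\in\mathcal K$, for affine maps $a,b$ and a convex cone $\mathcal K$ [2, 17]. The main example is the largest generalized eigenvalue, which is pseudoconvex in a nonsmooth sense [18].

## 3 Preliminaries

*Generalized convexity* The function $f$ is *semistrictly quasiconvex* if $f(x)<f(y)$ implies $f(z)<f(y)$ for all $z$ strictly between $x$ and $y$. A differentiable $f$ is *pseudoconvex* if $f(x)<f(y)$ implies $\langle\nabla f(y),x-y\rangle<0$. Pseudoconvex functions are quasiconvex, and their critical points are global minimizers [8]. A map $F$ is *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$.

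*Distances and gauges* The signed distance to a compact convex set $S$ with nonempty interior is the distance to its boundary, taken negative inside $S$. If $x_0$ is an interior point of a convex set $S$, the gauge is $\gamma_S(x)=\inf\{r>0\mid x_0+(x-x_0)/r\in S\}$. Both the signed distance and $\gamma_S-1$ are finite convex functions on $\mathbb R^n$. They are negative in the interior of $S$, zero on its boundary and positive elsewhere, and they do not increase when $S$ is enlarged.

*Multipliers* Let $R$ be a finite convex function on a convex set $Z$, and let $\ell_j$ be finitely many affine functions that are all positive at some point of $Z$. If $R\ge c$ wherever all $\ell_j\ge0$, then there are $u_j\ge0$ with

$$R-\sum_j u_j\ell_j\ge c\quad\text{on }Z.\tag{4}$$

This follows from [19, Theorem 21.1].

## 4 Convex decomposition of pseudoconvex functions

### 4.1 Existence of convex signed metrics

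We first answer the question of [2].

**Proposition 1** *A continuous quasiconvex function on an open convex set $C$ has a convex signed metric on $\mathbb R\times C$ if and only if it is semistrictly quasiconvex.*

*Proof* Let $\psi$ be a convex signed metric and $f(x)<f(y)=t$. Then $\psi(t,x)<0=\psi(t,y)$, so $\psi(t,z)<0$ and $f(z)<t$ strictly between $x$ and $y$.

Conversely, the set $U=\{x\in C\mid f(x)<t\}$ is open and convex. If it is nonempty, put $\psi(t,\cdot)=\gamma_U-1$. Points with $f(x)=t$ lie on the boundary of $U$ by semistrict quasiconvexity, and points with $f(x)>t$ lie outside its closure by continuity. If $U$ is empty, use the distance to $S_f(t)$, or the constant $1$ when $S_f(t)$ is empty too. □

For instance, $\min\{|x|,1\}$ has no convex signed metric. Proposition 1 gives no control over the dependence on $t$, to which we now turn.

### 4.2 From signed metrics to ratios

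Let $\underline t\le\inf_Df$ be finite and put $D_+=\{x\in D\mid f(x)>\underline t\}$.

**Assumption 1** The function $\phi:(\underline t,\infty)\times\mathbb R^n\to\mathbb R$ is convex in $x$, nonincreasing in $t$, and a signed metric for $x\in D$. There is a function $\sigma:D_+\to(0,\infty)$ such that, for every compact interval $I\subset(\underline t,\infty)$, some $A\ge1$ satisfies

$$\phi(t,x)\le\sigma(x)\,(\Delta+A\Delta^2),\qquad\Delta=f(x)-t,\tag{5}$$

whenever $x\in D$ and $t,f(x)\in I$.

A weight that depends only on the level removes the quadratic term.

**Lemma 2** *Under Assumption 1, there is an increasing function $\omega:(\underline t,\infty)\to(0,\infty)$ such that*

$$\omega(t)\,\phi(t,x)\le m(x)\,\big(f(x)-t\big),\qquad m(x):=\omega(f(x))\,\sigma(x),\tag{6}$$

*for all $x\in D_+$ and $t>\underline t$. Moreover, $\omega(t)\to0$ as $t\downarrow\underline t$ and $\omega(t)/t\to\infty$ as $t\to\infty$.*

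*Proof* We first show that, for $t,f(x)\in I$,

$$\phi(t,x)\le\sigma(x)\,\Delta\,e^{2A\Delta}.\tag{7}$$

For $\Delta\ge0$ this is immediate from (5). For $-1/(2A)\le\Delta<0$ it follows from $1-r\ge e^{-2r}$ on $[0,1/2]$. For $\Delta<-1/(2A)$, monotonicity in $t$ and (5) give

$$\phi(t,x)\le\phi\Big(f(x)+\frac1{2A},x\Big)\le-\frac{\sigma(x)}{4A},$$

and $|\Delta|e^{-2A|\Delta|}\le1/(2eA)<1/(4A)$. This proves (7).

For $\alpha\in(0,1]$, let $A(\alpha)\ge1$ be the least admissible constant for $I_\alpha=[\underline t+\alpha,\underline t+1/\alpha]$. It is nonincreasing in $\alpha$. Define

$$\beta(t)=\min\Big\{t-\underline t,\frac1{t-\underline t}\Big\},\qquad w(t)=\frac{8A(\beta(t)/2)}{\beta(t)^2},\qquad\omega(t)=\exp\int_{\underline t+1}^tw(r)\,dr.$$

The function $w$ is measurable and locally bounded, and $w\ge8/\beta^2$ gives both limits.

Take $\underline t<p<q$ and put $\alpha=\min\{\beta(p),\beta(q)\}$. Then $p,q\in I_\alpha$ and $q-p\le1/\alpha$. Since $\beta$ is $1$-Lipschitz, we have $\beta\le2\alpha$ on a subinterval of $[p,q]$ of length $\min\{\alpha,q-p\}\ge\alpha^2(q-p)$. On that subinterval, $w\ge2A(\alpha)/\alpha^2$. Hence

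$$\omega(q)/\omega(p)\ge e^{2A(\alpha)(q-p)}.$$

Applying this with $\{p,q\}=\{t,f(x)\}$ gives $\omega(t)\Delta e^{2A(\alpha)\Delta}\le\omega(f(x))\Delta$ for either sign of $\Delta$. Together with (7), this proves (6), the case $\Delta=0$ being trivial. □

For $x\in D$, $\mu\ge0$ and $t>\underline t$, define

$$P(x,\mu)=\sup_{s>\underline t}\big[\omega(s)\phi(s,x)+\mu s\big],\qquad\psi(t,x)=\inf_{\mu\ge0}\big[P(x,\mu)-t\mu\big].\tag{8}$$

**Lemma 3** *Under Assumption 1, the function $P$ is finite, convex and lower semicontinuous on $D\times[0,\infty)$, and $P(x,\mu)\ge\mu f(x)$. Equality holds at $\mu=m(x)$ if $x\in D_+$. If $x\in D\setminus D_+$, then $P(x,\mu)/\mu\to f(x)$ as $\mu\downarrow0$. Thus (1) holds on $D$. Moreover, $\psi$ is a convex–concave signed metric on $(\underline t,\infty)\times D$.*

*Proof* As a supremum of continuous convex functions, $P$ is convex and lower semicontinuous. Fix $x\in D$ and $s_1>f(x)$. For $s\ge s_1$,

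$$\omega(s)\phi(s,x)\le\omega(s)\phi(s_1,x),\qquad\text{where }\phi(s_1,x)<0.\tag{9}$$

For $s\le s_1$, the product $\omega(s)\phi(s,x)$ is bounded above, by (6) if $x\in D_+$ and by zero otherwise. Since $\omega$ grows superlinearly, $P$ is finite.

If $x\in D_+$, the choice $s=f(x)$ gives $P(x,\mu)\ge\mu f(x)$, and (6) gives the reverse inequality at $\mu=m(x)$.

If $f(x)=\underline t$, then $\phi(s,x)$ is bounded as $s\downarrow\underline t$ while $\omega(s)\to0$. Hence $P(x,\mu)\ge\mu\underline t$. Given $s_1>\underline t$, inequality (9) provides $c>0$ with $\omega(s)\phi(s,x)\le-c(s-\underline t)$ for $s\ge s_1$. For $0<\mu\le c$, every term in the supremum is then at most $\mu s_1$. This proves the limit.

Finally, $\psi(t,x)\ge\omega(t)\phi(t,x)$, so $\psi$ is finite. It is convex in $x$ by partial minimization and concave in $t$ as an infimum of affine functions. The same lower bound shows that $\psi(t,x)$ is positive for $t<f(x)$ and nonnegative for $t=f(x)$. In the latter case, $\mu=m(x)$ shows that it is zero. For $t>f(x)$ it is negative by (1). □

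### 4.3 Characterization of pseudoconvexity

Let $f$ be pseudoconvex with locally Lipschitz gradient. We treat two cases together:

- $D$ is compact. Then choose a compact convex set $E\subset C$ with $D\subset\operatorname{int}E$.
- All sublevel sets of $f$ are compact and $D=C$. Then put $E=C$.

Let $\underline t=\min_Ef$. In both cases, $D_+$ is the set of noncritical points in $D$.

**Lemma 4** *In either case, the signed distance $\phi(t,\cdot)$ to $S_f(t)\cap E$ satisfies Assumption 1 with $\sigma(x)=1/\|\nabla f(x)\|$.*

*Proof* For $t>\underline t$, the set $S_f(t)\cap E$ is compact and convex with nonempty interior. A point $x\in D$ with $f(x)=t$ is noncritical and so lies on its boundary. The other signs follow from continuity and $D\subset\operatorname{int}E$. It remains to prove (5).

The set $N=\{x\in D\mid f(x)\in I\}$ is a compact subset of $\operatorname{int}E$ on which $\|\nabla f\|\ge g$ for some $g>0$. There are $L,r_0>0$ such that, for $x\in N$ and $\|d\|\le r_0$, we have $x+d\in E$ and

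$$f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\tfrac L2\|d\|^2.$$

Put $A_0=2L/g^2$ and $r=\sigma(x)(\Delta+A_0\Delta^2)$, and suppose that $|\Delta|\le\delta:=\min\{1/(2A_0),gr_0/2\}$. Then $r$ has the sign of $\Delta$, and

$$|r|\le2|\Delta|/g\le r_0,\qquad\tfrac L2r^2\le A_0\Delta^2.$$

If $\Delta\ge0$, take $d=-r\sigma(x)\nabla f(x)$. If $\Delta<0$, take any $d$ with $\|d\|\le|r|$. In both cases,

$$f(x+d)\le f(x)-r/\sigma(x)+\tfrac L2r^2\le t.$$

Thus $x$ is within distance $r$ of $S_f(t)\cap E$ in the first case, and this set contains the ball of radius $|r|$ about $x$ in the second. Either way, $\phi(t,x)\le r$.

Finally, $\phi(t,x)/\sigma(x)-\Delta$ is bounded above on $I\times N$. A larger constant $A$ therefore also covers $|\Delta|>\delta$. □

**Theorem 5** *Let $f$ be differentiable with locally Lipschitz gradient on an open convex set $C\subset\mathbb R^n$. The following are equivalent, where (b)–(d) are required for every nonempty compact convex set $D\subset C$.*

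- *(a) The function $f$ is pseudoconvex on $C$.*
- *(b) There is a convex function $P:D\times(0,1]\to\mathbb R$ with $f(x)=\inf_{0<\mu\le1}P(x,\mu)/\mu$ on $D$.*
- *(c) There is a convex–concave signed metric for $f$ on $(\min_Df,\infty)\times D$.*
- *(d) There is a function $\rho:D\to(0,\infty)$ such that $\rho\nabla f$ is monotone on $D$.*

*If (a) holds and all sublevel sets of $f$ are compact, then (b)–(d) also hold for $D=C$, with $\mu$ ranging over $(0,\infty)$.*

*Proof* Assume (a). Lemmas 2–4 give (1) and (c) in both cases. If $D$ is compact, then (6) at $t=1+\max_Df$ gives $m(x)\le\omega(t)|\phi(t,x)|$, so $m$ is bounded. Multiplying $\omega$ by a constant makes $m\le1$, and Lemma 3 gives (b).

For $x,y\in D_+$ and $\theta\in(0,1)$, put $z_\theta=y+\theta(x-y)$ and $\mu_\theta=(1-\theta)m(y)+\theta m(x)$. By Lemma 3,

$$\mu_\theta f(z_\theta)\le P(z_\theta,\mu_\theta)\le(1-\theta)m(y)f(y)+\theta m(x)f(x).$$

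Subtract $\mu_\theta f(y)$, divide by $\theta$ and let $\theta\downarrow0$ to obtain

$$m(y)\langle\nabla f(y),x-y\rangle\le m(x)\big(f(x)-f(y)\big).\tag{10}$$

Multiply (10) by $m(y)$ and add the same inequality with $x$ and $y$ exchanged. The right-hand sides cancel, leaving

$$\langle m(x)^2\nabla f(x)-m(y)^2\nabla f(y),\,x-y\rangle\ge0.$$

Put $\rho=m^2$ on $D_+$ and $\rho=1$ at critical points. If $y$ is critical and $x$ is not, then $f(y)<f(x)$, so $\langle\nabla f(x),x-y\rangle>0$. Pairs of critical points are trivial. This proves (d).

For the converses, take $x,y\in C$ with $f(x)<f(y)=t$ and let $D$ be the segment between them. We must show that $\langle\nabla f(y),x-y\rangle<0$.

Under (b), choose $\mu_x$ with $P(x,\mu_x)-t\mu_x=-c<0$. For each $\theta$, choose $\mu_y$ with $P(y,\mu_y)-t\mu_y\le\theta c/2$. Convexity gives $\mu\,(f(z_\theta)-t)\le-\theta c/2$ for some $\mu\in(0,1]$. Hence $f(z_\theta)\le t-\theta c/2$.

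Under (c), the finite concave functions $\psi(\cdot,x)$ and $\psi(\cdot,y)$ are locally Lipschitz. So there are $c,K>0$ with $\psi(t-\epsilon,x)\le-c$ and $\psi(t-\epsilon,y)\le K\epsilon$ for small $\epsilon>0$. Taking $\epsilon=\theta c/K$ gives $\psi(t-\epsilon,z_\theta)\le0$, that is, $f(z_\theta)\le t-\theta c/K$ for small $\theta$.

In both cases, the directional derivative is negative. Under (d), if it were nonnegative, monotonicity would give $\langle\nabla f(z_\theta),x-y\rangle\ge0$ for all $\theta$. Integration would then contradict $f(x)<f(y)$. □

**Corollary 6** *Let $f$ be pseudoconvex with locally Lipschitz gradient. Suppose that $D$ is compact, or that $D=C$ and all sublevel sets are compact. With $P$ from (8), every nonempty convex set $X\subset D$ satisfies*

$$\inf_{x\in X}f(x)=\inf\big\{\lambda P(z/\lambda,1/\lambda)\ \big|\ \lambda>0,\ z\in\lambda X\big\}.\tag{11}$$

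*The right-hand side is a convex problem, and every $\epsilon$-optimal pair $(z,\lambda)$ gives an $\epsilon$-optimal point $z/\lambda$ of (2). Its infimum is attained if (2) has a solution that is not a critical point of $f$.*

*Proof* The objective is the perspective of $P$ evaluated at $(z,1,\lambda)$, so it is convex. The remaining claims follow from Lemma 3 with $x=z/\lambda$ and $\mu=1/\lambda$. □

Thus $f$ has an exact convex reformulation with one copy and with $h$ the identity. The example $x_1/x_2$ shows that the additional variable cannot be omitted.

### 4.4 Decomposed Newton's method

In the setting of Corollary 6, let $X\subset D$ be nonempty, compact and convex. With the signed metric (8), the parametrized problem of [2] becomes

$$\vartheta(t)=\min_{x\in X,\ \mu\ge0}\big[P(x,\mu)-t\mu\big].$$

The minimum exists because the objective is lower semicontinuous and is at least $\omega(t+1)\phi(t+1,x)+\mu$. The function $\vartheta$ is concave. A minimizer $(x_k,\mu_k)$ at $t_k$ gives the supergradient $-\mu_k$, so the Newton step is

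$$t_{k+1}=t_k+\vartheta(t_k)/\mu_k.\tag{12}$$

This is Dinkelbach's iteration for (1), and the next proof is the standard argument, based on an inequality of Radzik [20].

**Proposition 7** *In this setting, suppose that $X$ contains no critical point of $f$, and let $x_\star$ solve (2). For every $t_0>t_\star$ and any choice of minimizers, iteration (12) reaches $t_\star$ in finitely many steps or decreases to it Q-superlinearly. With $\Lambda=\ln(\mu_0/m(x_\star))$ and $k\ge1$,*

$$f(x_{k-1})-t_\star\le t_k-t_\star\le e^{\Lambda}\Big(\frac\Lambda k\Big)^k(t_0-t_\star).\tag{13}$$

*Proof* Write $e_k=t_k-t_\star$ and $a_k=-\vartheta(t_k)$, and suppose $e_k>0$. The candidate $(x_\star,m(x_\star))$ gives $a_k\ge m(x_\star)e_k>0$. Since $P(x,0)\ge0$, it follows that $\mu_k>0$. Therefore

$$t_{k+1}=P(x_k,\mu_k)/\mu_k\ge f(x_k)\ge t_\star,$$

which yields $m(x_\star)e_k\le a_k\le\mu_ke_k$. Using $(x_{k+1},\mu_{k+1})$ as a candidate at $t_k$ gives

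$$\frac{a_{k+1}}{a_k}+\frac{\mu_{k+1}}{\mu_k}\le1.$$

So the $\mu_k$ do not increase, and as long as $e_k>0$,

$$\sum_{j<k}\frac{a_{j+1}}{a_j}\le\ln\frac{\mu_0}{\mu_k}\le\Lambda.$$

The inequality of arithmetic and geometric means now gives (13). If the iteration is infinite, then $e_{k+1}/e_k\le e^\Lambda a_{k+1}/a_k\to0$. □

Unlike [2, Proposition 5], this needs neither a nearby initial guess nor any regularity of the solution map.

## 5 Implementation

The weight in Lemma 2 is far larger than is usually necessary. Here we give an explicit choice and a way to evaluate $P$. We make no claim about running time or numerical conditioning.

*Choice of the weight* Under a global smoothness bound, the weight does not depend on the dimension.

**Proposition 8** *Let $f:\mathbb R^n\to\mathbb R$ be pseudoconvex with compact sublevel sets and $L$-Lipschitz gradient. Let $\underline t=\min f$, and let $g$ be a positive continuous function on $(\underline t,\infty)$ with $\|\nabla f(x)\|\ge g(f(x))$ whenever $f(x)>\underline t$. Then (6) holds for the signed distance, with $\sigma=1/\|\nabla f\|$ and any positive solution of*

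$$\omega'(t)/\omega(t)=L/g(t)^2.\tag{14}$$

*Proof* Let $s=f(x)>\underline t$. The solution of $y'=\nabla f(y)/\|\nabla f(y)\|^2$ with $y(s)=x$ satisfies $f(y(r))=r$, and it exists for all $r>\underline t$ by compactness. Its speed is $1/G(r)$, where $G(r)=\|\nabla f(y(r))\|$. Thus $|G'|\le L/G$ almost everywhere, so

$$|(\ln G)'|\le(\ln\omega)',\qquad(G^2)'\le2L.$$

If $t\le s$, the first bound gives $G(r)\ge G(s)\omega(t)/\omega(s)$ on $[t,s]$. Hence

$$\phi(t,x)\le\int_t^s\frac{dr}{G(r)}\le\frac{(s-t)\,\omega(s)}{G(s)\,\omega(t)}.$$

If $t>s$, put $H(r)=\big(G(s)^2+2L(r-s)\big)^{1/2}$. The second bound gives $g\le G\le H$ on $[s,t]$, and therefore $\omega(t)/\omega(s)\ge H(t)/G(s)$. The positive root of $G(s)\varrho+L\varrho^2/2=t-s$ is

$$\varrho=\frac{2(t-s)}{G(s)+H(t)}\ge\frac{t-s}{H(t)}.$$

The ball of radius $\varrho$ about $x$ lies in $S_f(t)$, so $\omega(t)\phi(t,x)\le-\omega(s)(t-s)/G(s)$. □

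With this weight, $P$ may take the value $+\infty$. The representation (1) and inequality (10) at noncritical points remain valid, as does Proposition 7, since they use only (6).

For example, suppose in addition that $\|\nabla f\|^2\ge2c\,(f-\underline t)$ for some $c>0$. Then we may take $\omega(t)=(t-\underline t)^{L/(2c)}$, and the map

$$x\mapsto\big(f(x)-\underline t\big)^{L/c}\,\frac{\nabla f(x)}{\|\nabla f(x)\|^2},$$

extended by zero at the minimizers, is monotone on $\mathbb R^n$.

*Complexity* In Proposition 7, use the weight (14). Put $T=t_\star+2e_0$ and suppose $g\ge g_0>0$ on $[t_\star,T]$. The curve in the last proof shows that $\phi(T,x)\ge-2e_0/g_0$ on $X$. Hence

$$-2e_0\,\omega(T)/g_0\le\vartheta(T)\le\vartheta(t_0)-e_0\mu_0\le-e_0\mu_0.$$

This bounds $\mu_0$, and we obtain

$$\Lambda\le\frac{2Le_0}{g_0^2}+\ln\frac{2\|\nabla f(x_\star)\|}{g_0}.$$

For bounded $\Lambda$, estimate (13) gives accuracy $\epsilon$ after $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ iterations.

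*Evaluation* Distance computations can be avoided if a point below the optimal value is known. Let $f$ be pseudoconvex with locally Lipschitz gradient and compact sublevel sets. Let $D=X$ be compact, and let $\bar x\in C$ satisfy $\underline t:=f(\bar x)<t_\star$. Take $\phi(t,\cdot)=\gamma_{S_f(t)}-1$, with the gauge centred at $\bar x$, and put $\sigma(x)=1/\langle\nabla f(x),x-\bar x\rangle>0$.

For small $|r|$, the inequality $\phi(t,x)\le r$ means that $f(\bar x+(x-\bar x)/(1+r))\le t$. The left-hand side equals $f(x)-r/\sigma(x)+O(r^2)$, uniformly on $X$. The choice of $r$ in the proof of Lemma 4 therefore verifies Assumption 1.

Along the ray $x^r=\bar x+r(x-\bar x)$, the function $f$ takes each value above $\underline t$ exactly once. With the weight of Lemma 2, formula (8) becomes

$$P(x,\mu)=\sup_r\Big[\omega(f(x^r))\Big(\frac1r-1\Big)+\mu f(x^r)\Big],$$

taken over $r>0$ with $x^r\in C$ and $f(x^r)>\underline t$. This is a maximization in one scalar variable, although it need not be concave.

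## 6 Counterexamples

We show that Corollary 6 fails for generalized cone problems and for Hölder continuous gradients. For $v\in\mathbb R^k_{\ge0}$, write $v\otimes\hat x=(v_1\hat x,\dots,v_k\hat x)$. Applied to singletons, (3) gives

$$\inf_{v\ge0}R(v\otimes\hat x)=h(f(x)).\tag{15}$$

We denote difference quotients by $h[p,q]=(h(q)-h(p))/(q-p)$.

**Lemma 9** *Let $(R,h)$ be an exact convex reformulation with $k$ copies on a compact convex set $D$, and let $\Gamma\subset D$ satisfy $f(\Gamma)\supset(0,1)$. There is a nonempty open interval $I\subset(0,1)$ with the following property. Let $t\in I$, and let $\ell$ be an affine function that is negative on $\{x\in D\mid f(x)<t\}$ and positive on $\{x\in\Gamma\mid f(x)>t\}$. Then there is $u\in\mathbb R^k_{\ge0}$ with*

$$\langle u,v\rangle\,\ell(x)\le R(v\otimes\hat x)-h(t)\tag{16}$$

*for all $v\ge0$ and all $x\in\Gamma$ with $f(x)\in I$.*

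*Proof* Let $J(t)$ be the set of indices $j$ such that $R(v\otimes\hat x)<\infty$ for some $x\in\Gamma$ with $f(x)>t$ and some $v\ge0$ with $v_j>0$. These sets shrink as $t$ grows, so they equal a fixed set $J$ on some open interval $I$. Put

$$Z=\{z\in\hat D^k\mid R(z)<\infty,\ z_j=0\text{ for }j\notin J\}.$$

Since $I$ is open, $Z$ contains every point $v\otimes\hat x$ of finite value with $x\in\Gamma$ and $f(x)\in I$. In particular, it is nonempty by (15).

Let $\hat\ell$ be the linear function with $\hat\ell(\hat x)=\ell(x)$. Averaging the points that witness $j\in J(t)$ gives a point of $Z$ with $\hat\ell(z_j)>0$ for all $j\in J$. By (3) with $X=\{x\in D\mid\ell(x)\ge0\}$, we have $R(z)\ge h(t)$ whenever $z\in Z$ and all $\hat\ell(z_j)\ge0$. Now apply (4), and set $u_j=0$ for $j\notin J$. □

*A generalized eigenvalue problem* The largest generalized eigenvalue of the pair $\operatorname{diag}(x_1,x_2)$, $\operatorname{diag}(1,x_3)$ is

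$$f(x)=\max\{x_1,\ x_2/x_3\}.\tag{17}$$

**Theorem 10** *The function (17) has no exact convex reformulation on $D=[0,1]\times[0,2]\times[1,2]$ with any finite number of copies.*

*Proof* Suppose there is one with $k$ copies. Let $\Gamma$ consist of the points $x(s,b)=(s,sb,b)$ with $s\in[0,1]$ and $b\in[1,2]$, so that $f(x(s,b))=s$. Fix distinct $b_0,\dots,b_k\in[1,2]$ and put

$$\ell_{t,i}(x)=b_i(x_1-t)+x_2-tx_3.$$

Then $\ell_{t,i}(x(s,b))=(s-t)(b_i+b)$, and Lemma 9 provides multipliers $u_{t,i}\in\mathbb R^k_{\ge0}$ for $t\in I$.

The Cauchy matrix $K_{ij}=1/(b_i+b_j)$ of order $k+1$ is nonsingular. Choose $\eta\in(0,1)$ so that every matrix lying entrywise between $(1-\eta)K$ and $K$ is nonsingular. Classify the levels $t\in I$ by recording, for every entry of every $u_{t,i}$, either that it is zero or the integer part of its logarithm to base $1+\eta$. There are countably many classes, so one class $W$ is uncountable. For $p,q\in W$, we have $u_{q,i}\le(1+\eta)u_{p,i}$ entrywise.

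Take $p<s<q$ in $W$ and $\epsilon>0$. By (15), there are vectors $v^j\ge0$ with $R(v^j\otimes\hat x(s,b_j))\le h(s)+\epsilon$. Inequality (16) gives, for all $i,j$,

$$(b_i+b_j)\langle u_{p,i},v^j\rangle\le c_1:=h[p,s]+\frac{\epsilon}{s-p},$$

$$(b_i+b_j)\langle u_{q,i},v^j\rangle\ge c_2:=h[s,q]-\frac{\epsilon}{q-s}.$$

The matrix with entries $\langle u_{p,i},v^j\rangle/c_1$ has rank at most $k$ and is entrywise at most $K$. Some entry must therefore be less than $(1-\eta)K_{ij}$. At that entry we obtain $c_2\le(1-\eta^2)c_1$. Letting $\epsilon\downarrow0$,

$$h[s,q]\le(1-\eta^2)\,h[p,s]\qquad\text{for all }p<s<q\text{ in }W.\tag{18}$$

Only countably many points of $W$ are isolated from the right. Hence $W$ contains points $p_1<p_2<p_3<p_4$ with infinitely many of its points between $p_2$ and $p_3$. Repeated use of (18) gives $h[p_3,p_4]\le(1-\eta^2)^Nh[p_1,p_2]$ for every $N$. This contradicts the strict monotonicity of $h$. □

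*A Hölder continuous gradient* Let $\tau:\mathbb R\to[0,2/3]$ be the Takagi function. It is Hölder continuous with every exponent below one and has no finite derivative anywhere [21], so it has unbounded variation on every interval. Put $\varphi(t)=\int_0^t\tau$. On $C=\{x\in\mathbb R^2\mid x_1>-1\}$, let $f(x)$ be the unique solution $t$ of

$$x_2=t+x_1\varphi(t).\tag{19}$$

**Theorem 11** *The function defined by (19) is pseudoconvex, has no critical point, and has a gradient that is locally Hölder continuous with every exponent below one. It has no exact convex reformulation with one copy on $D=[0,1]\times[0,2]$.*

*Proof* The right-hand side of (19) has derivative at least $1/3$ in $t$. So $f$ is well defined and continuously differentiable, with

$$\nabla f(x)=\frac{\big(-\varphi(f(x)),\,1\big)}{1+x_1\tau(f(x))}.$$

The affine function $\ell_t(x)=x_2-t-x_1\varphi(t)$ has the sign of $f(x)-t$. These two facts prove the first sentence of the theorem.

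Suppose that $(R,h)$ is a reformulation with one copy. Lemma 9 with $\Gamma=D$ gives scalar multipliers $u_t$ for $\ell_t$, $t\in I$. Put $T(t)=t+\varphi(t)$ and take $p<s<q$ in $I$. Apply (15) and (16) at the point $(1,T(s))$, which has level $s$. With $c_1,c_2$ as above, some $v\ge0$ satisfies

$$u_pv\,T[p,s]\le c_1,\qquad u_qv\,T[s,q]\ge c_2.$$

At the point $(0,s)$, the same holds with the difference quotients of $T$ replaced by $1$. Since $c_2>0$ for small $\epsilon$, all multipliers are positive. Eliminating $v$ and letting $\epsilon\downarrow0$ gives

$$\frac{u_q}{u_p}\ge\frac{h[s,q]}{h[p,s]}\,\max\Big\{1,\frac{T[p,s]}{T[s,q]}\Big\}.$$

For $p_0<\dots<p_N$ in $I$, the product over consecutive triples telescopes to

$$\prod_{i=1}^{N-1}\max\Big\{1,\frac{T[p_{i-1},p_i]}{T[p_i,p_{i+1}]}\Big\}\le\frac{u_{p_N}u_{p_{N-1}}}{u_{p_1}u_{p_0}}\cdot\frac{h[p_0,p_1]}{h[p_{N-1},p_N]}.$$

Fix the first two and the last two nodes, so that the right-hand side is constant. Place the other nodes in close pairs and let each pair merge. It follows that the sum of the decreases of $\ln T'=\ln(1+\tau)$ along any finite increasing sequence in $(p_1,p_{N-1})$ is uniformly bounded. As this function is bounded, it has bounded variation there, and so does $\tau$. This is a contradiction. □
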